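# Discriminability of Stable Manifold Filters and the Geodesic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for manifold filters assume a frequency response that flattens at high frequencies, and this is commonly read as a trade-off between stability and discriminability. These theorems give only sufficient conditions, and a diffeomorphism does not move any eigenvalue. We ask whether stability on a given manifold forces the response to flatten. The answer depends on the geodesic flow. On every closed manifold of negative curvature, a stable filter is integral Lipschitz on the spectrum up to an error $O(\lambda^{-1/2}\log\lambda)$, which is optimal up to the logarithm. On any closed manifold, the trade-off can fail only if the geodesic flow has a nonconstant continuous conserved quantity. It does fail on all but countably many spheroids, and on all but countably many rescalings of one factor of a Riemannian product. There, a single stable linear filter separates arbitrarily high frequencies at bounded distance from each other, with a fixed margin.

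## I. Introduction

A manifold filter is a function $h(\mathcal L)$ of the Laplace–Beltrami (LB) operator. A manifold neural network (MNN) alternates such filters with pointwise nonlinearities. Wang, Ruiz and Ribeiro [1] analyze how both react to a deformation $\tau:\mathcal M\to\mathcal M$. Their bounds assume that $h$ is Lipschitz, integral Lipschitz, and nearly constant on groups of close eigenvalues. Such a response cannot tell close high frequencies apart, and they infer a trade-off between stability and discriminability.

This paper asks whether that trade-off is forced. The usual explanation is that a perturbation of size $\epsilon$ can move an eigenvalue $\lambda$ by $\epsilon\lambda$. That explanation does not apply to a diffeomorphism of $\mathcal M$, which conjugates the LB operator and leaves its spectrum fixed. Any obstruction has to come from the eigenfunctions.

**Discriminability Margin.** For eigenvalues $\lambda<\lambda'$, let $D(\lambda,\lambda')$ be the supremum of $|h(\lambda)-h(\lambda')|$ over all filters with stability constant at most one. No regularity is imposed on $h$ (Section II).

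**Necessity of the Trade-off.** Our main result is that, on every closed manifold of negative sectional curvature,

$$
c\left(\frac{\lambda'-\lambda}{\lambda'+\lambda}+\frac1{\sqrt{\lambda'}}\right)\le D(\lambda,\lambda')\le C\left(\frac{\lambda'-\lambda}{\lambda'+\lambda}+\frac{\log(2+\lambda')}{\sqrt{\lambda'}}\right). \tag{1}
$$

The first term is the integral Lipschitz modulus of [1]. A qualitative upper bound holds whenever the geodesic flow has no nonconstant continuous conserved quantity (Sections III-B and III-C).

**Failure of the Trade-off.** The trade-off holds on the round sphere, but fails on spheroids arbitrarily close to it. On those surfaces an eigenvalue determines the magnitude of the angular momentum of its eigenfunctions, and a stable filter can use that information (Section III-D).

**Related Work and Significance.** Sufficient conditions for stability are known in Euclidean space [2], [4], on graphs [3], on manifolds [1], [5], and on geometric graphs with perturbed embeddings [6]. The closest converse statements are the graph dilation argument of Gama, Bruna and Ribeiro [3] and the instability theorems of Getter and Trapasso [7] for planar wave packets. Both move a frequency by a linear map. We know of no earlier converse for arbitrary filters on a fixed closed manifold.

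It is classical that a pseudodifferential operator commuting with $\mathcal L$ has a conserved principal symbol [8]. Theorem 2 extends this to stable filters by mollification. The rate in (1) needs a different argument. That argument draws on the logarithmic-time propagation of waves in negative curvature [9], the logarithmic relaxation of noisy quantum maps [10], and Hopf's comparison of asymptotic geodesics. Its energy identities adapt radiation and virial estimates [11], [12].

**Organization.** Section II defines stability and the margin. Section III states the results for filters, and Section IV applies them to MNNs. Section V discusses their scope and Section VI concludes. The appendices contain the proofs of the results of Section III.

## II. Manifold Filters and Deformations

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. Let $\mathcal L=-\Delta$, and let $\Sigma$ be its set of eigenvalues. The *frequency* of $\lambda\in\Sigma$ is $\sqrt\lambda$. Unmarked norms are $L^2$ norms or operator norms on $L^2$. We fix an integer $m\ge1$. The constants $c,C>0$ depend only on $\mathcal M$ and $m$.

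### A. Manifold Filters

A bounded frequency response $h:\Sigma\to\mathbb R$ defines the filter $h(\mathcal L)$, which multiplies the eigenspace of $\lambda$ by $h(\lambda)$. For $\lambda<\lambda'$ put

$$\varrho(\lambda,\lambda')=\frac{\lambda'-\lambda}{\lambda'+\lambda}.$$

The integral Lipschitz condition of [1], [3] reads $|h(\lambda)-h(\lambda')|\le 2B_h\,\varrho(\lambda,\lambda')$.

### B. Stability to Deformations

A smooth vector field $v$ defines the deformation $\tau_v(x)=\exp_x v(x)$ and the operator $U_vf=f\circ\tau_v$. Fix $\epsilon_0>0$ so small that the maps $\tau_v$ with $\|v\|_{C^1}\le\epsilon_0$ are uniformly bi-Lipschitz diffeomorphisms.

**Definition 1 (Stability constant).** The stability constant of $h$ is

$$S_m(h)=\|h\|_\infty+\sup_{0<\|v\|_{C^m}\le\epsilon_0}\frac{\|h(\mathcal L)U_v-U_vh(\mathcal L)\|}{\|v\|_{C^m}}.$$

The filter is *stable* if $S_m(h)<\infty$.

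The case $m=1$ controls the displacement and the Jacobian, as in [1]. Increasing $m$ weakens the requirement. As in the commutator estimates of [2], [5], outputs are compared at corresponding points, since otherwise even the identity filter would be unstable. Equivalently, we compare $h(\mathcal L)$ with $h(\mathcal L')$, where $\mathcal L'=U_v^{-1}\mathcal LU_v$ is the LB operator of the deformed metric.

### C. Discriminability

**Definition 2 (Discriminability margin).** For $\lambda<\lambda'$ in $\Sigma$, let

$$D_m(\lambda,\lambda')=\sup\{|h(\lambda)-h(\lambda')|:S_m(h)\le1\}.$$

The *trade-off holds* on $\mathcal M$ if, for every $m$, the margin tends to zero as $\lambda\to\infty$ and $\lambda'/\lambda\to1$.

## III. Discriminability of Stable Manifold Filters

### A. Filters That Are Stable on Every Manifold

We first record what can be achieved without any geometric assumption.

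**Proposition 1.** On every $\mathcal M$ the following hold.

1. $D_m(\lambda,\lambda')\ge c\,(\varrho(\lambda,\lambda')+1/\sqrt{\lambda'})$ for all $\lambda<\lambda'$ in $\Sigma$.
2. If $\|h\|_\infty\le1$ and
$$|h(\lambda)-h(\lambda')|\le B\left(\varrho(\lambda,\lambda')+\frac1{\sqrt{\lambda'}}\right)\quad\text{for all }\lambda<\lambda'\text{ in }\Sigma, \tag{2}$$
then $S_2(h)\le C(1+B)$.

*Proof.* See Appendix B.

In particular, bounded integral Lipschitz filters are stable to $C^2$ deformations without any grouping of eigenvalues.

**Remark 1.** Every stable $h$ is a pointwise limit on $\Sigma$ of finite impulse responses $\sum_{k<K}h_ke^{-k\lambda}$ with stability constants at most $CS_m(h)$ (Appendix B). Restricting Definition 2 to these filters, which are the ones implemented in [1], changes the margin by at most a constant factor.

### B. Manifolds of Negative Curvature

In negative curvature, condition (2) is also necessary, up to a logarithm.

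**Theorem 1 (Stability forces a flat response).** Suppose that $\mathcal M$ has negative sectional curvature. Then every filter satisfies

$$|h(\lambda)-h(\lambda')|\le C\,S_m(h)\left(\varrho(\lambda,\lambda')+\frac{\log(2+\lambda')}{\sqrt{\lambda'}}\right)\quad\text{for all }\lambda<\lambda'\text{ in }\Sigma. \tag{3}$$

*Proof.* See Appendices C and D.

Together with Proposition 1, this proves (1) for every $m\ge1$. The margin has exact order $\varrho(\lambda,\lambda')$ once the two frequencies differ by at least $\log(2+\lambda')$. No eigenvalues are excluded, and nothing is assumed about gaps, multiplicities or the equidistribution of eigenfunctions.

The proof takes place on the universal cover. A piece of an eigenfunction, used as a source, radiates a wave that is locally a plane wave at distance of order $\log\lambda$. Any two plane waves become almost parallel on a common region after a similar distance. A stable filter must act on all these waves by nearly the same scalar, with an error $O(\lambda^{-1/2})$ per unit of distance travelled.

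### C. Manifolds without Conserved Quantities

A *conserved quantity* is a function on the unit cotangent bundle $S^*\mathcal M$ that is invariant under the geodesic flow.

**Theorem 2 (Dynamical criterion).** If every continuous conserved quantity is constant, then the trade-off holds on $\mathcal M$.

*Proof.* See Appendix E.

The hypothesis holds whenever some geodesic is dense in $S^*\mathcal M$, and in particular when the flow is ergodic.

### D. Spheres, Spheroids and Products

A conserved quantity helps a filter only if the eigenvalues record it. On the round sphere they do not.

**Proposition 2.** On the round sphere $\mathbb S^d$ we have $c\varrho\le D_m\le C\varrho$. For $m\ge2$, a bounded response is stable if and only if it is integral Lipschitz on $\Sigma$.

**Theorem 3 (Failure of the trade-off).** Consider either of the following families, indexed by $a>0$:

1. the spheroids $x^2+y^2+z^2/a^2=1$ in $\mathbb R^3$;
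2. the products $(\mathcal M_1\times\mathcal M_2,\ g_1+a^2g_2)$ of two closed connected manifolds of positive dimension.

For all but countably many $a$, there is a response $0\le h\le1$ with $S_1(h)<\infty$ and the following property. Every interval $[\omega,\omega+C]$, $\omega\ge0$, contains a frequency at which $h=0$ and a frequency at which $h\ge1/2$.

If both factors are unit circles, then for almost every $a$ this response takes the values $0$ and $1$ on pairs of eigenvalues whose difference tends to zero.

*Proof of both statements.* See Appendix F.

These filters are stable to $C^1$ deformations but are not integral Lipschitz. On the tori they are also neither Lipschitz nor nearly constant on groups of close eigenvalues. Thus none of these hypotheses of [1] is necessary in general.

## IV. Consequences for Manifold Neural Networks

Consider an MNN $\Phi$ with $L$ layers $f_l^p=\sigma\big(\sum_qh_l^{pq}(\mathcal L)f_{l-1}^q\big)$, one input, one output, and $F$ features per hidden layer. Assume that $\sigma$ is 1-Lipschitz, $\sigma(0)=0$, and $|h_l^{pq}|\le1$.

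**Corollary 1.** Suppose that all the filters have stability constant at most $S$. Then, for $\|v\|_{C^m}\le\epsilon_0$,

$$\|\Phi(U_vf)-U_v\Phi(f)\|\le LF^{L-1}S\,\|v\|_{C^m}\|f\|.$$

Suppose in addition that $\mathcal M$ is negatively curved and that $f$ has spectrum in $[\lambda,\lambda']$, where $\lambda<\lambda'\le2\lambda$ are eigenvalues. Then each first-layer feature satisfies

$$\big\|f_1^p-\sigma\big(h_1^{p1}(\lambda)f\big)\big\|\le CS\left(\varrho(\lambda,\lambda')+\frac{\log(2+\lambda')}{\sqrt{\lambda'}}\right)\|f\|.$$

*Proof.* We use the layer recursion of [1]. Let $F_l$ be the width of layer $l$, let $n_l$ be its largest feature norm, and let $e_l$ be its largest feature error. Since $U_v$ commutes with $\sigma$,

$$n_l\le F_{l-1}n_{l-1},\qquad e_l\le F_{l-1}\big(e_{l-1}+S\|v\|_{C^m}n_{l-1}\big),\qquad e_0=0.$$

This gives the first bound. The second follows from (3) and Parseval's identity. ∎

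## V. Discussions

**Role of the nonlinearity.** In negative curvature, a stable filter bank acts on a narrow high-frequency band almost as a bank of scalar gains. Selectivity within the band has to come from the nonlinearity, as proposed in [1]. On the manifolds of Theorem 3, a stable linear filter already provides such selectivity.

**Dependence on the manifold.** The filters of Theorem 3 are tuned to one spectrum. They are stable to deformations of that manifold onto itself, and we do not claim that they transfer to a different shape.

**What remains open.** We do not know whether the logarithm in (3) can be removed. Proposition 2 shows that the converse of Theorem 2 is false, so our results do not classify all the manifolds on which the trade-off holds.

## VI. Conclusions

On a fixed manifold, the trade-off between stability and discriminability depends on the geometry. Negative curvature forces it, and there we determined the best margin up to a logarithm. The absence of continuous conserved quantities forces it qualitatively. On typical spheroids and products, the eigenvalues encode a conserved quantity and the trade-off fails.

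## Appendix

We write $T=h(\mathcal L)$ and allow complex signals. The operator $T$ is self-adjoint and preserves every Sobolev space. Functions act by multiplication and vector fields by differentiation.

### A. Commutators

**Lemma 1.** Up to constant factors, $S_m(h)$ equals

$$\|T\|+\sup_X\frac{\|[T,X]\|}{\|X\|_{C^m}},$$

where $X$ ranges over nonzero smooth vector fields. Moreover, for smooth $f$, the operator $[T,f]$ maps $L^2\to H^1$ and $H^{-1}\to L^2$ with norm at most $CS_m(h)\|f\|_{C^m}$.

*Proof.* Put $X_t=(\partial_t\tau_{tv})\circ\tau_{tv}^{-1}$. Then $X_0=v$, and for $0\le t\le1$ we have $\|X_t\|_{C^m}\le C\|v\|_{C^m}$ and $\|U_{tv}^{\pm1}\|\le C$. On smooth functions,

$$\partial_t\big(U_{tv}TU_{tv}^{-1}\big)=U_{tv}[X_t,T]U_{tv}^{-1}.$$

Evaluation at $t=0$ gives one comparison, and integration gives the other.

Next, $[T,f]X=[T,fX]-f[T,X]$. Apply this to finitely many fields spanning every tangent space and take adjoints, using $X^*=-X-\operatorname{div}X$. This gives the bound $L^2\to H^1$. The other bound follows by duality. ∎

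### B. Proof of Proposition 1 and Remark 1

*Part 1.* Since $\|[T,X]\|\le\|XT\|+\|X^*T\|$, we have

$$S_1(h)\le C\sup_{\lambda\in\Sigma}\sqrt{1+\lambda}\,|h(\lambda)|. \tag{4}$$

A response supported at $\lambda'$ therefore gives $D_m\ge c/\sqrt{\lambda'}$.

For real smooth $u,w$,

$$\langle[\mathcal L,X]u,w\rangle=\langle\nabla Xu,\nabla w\rangle+\langle\nabla u,\nabla Xw\rangle+\langle\mathcal Lu,(\operatorname{div}X)w\rangle.$$

In the first two terms, the second derivatives combine into $\int X(\nabla u\cdot\nabla w)$. One integration by parts bounds the whole expression by

$$C\|X\|_{C^1}\big(\|\nabla u\|\|\nabla w\|+\|\mathcal Lu\|\|w\|\big).$$

For $R_t=(1+t\mathcal L)^{-1}$ we have $[R_t,X]=-tR_t[\mathcal L,X]R_t$. Hence the responses $(1+t\lambda)^{-1}$ have $S_1\le C$, uniformly in $t>0$. With $t=1/\lambda'$, the values at $\lambda$ and $\lambda'$ differ by $\varrho/2$.

*Part 2.* Let $\Pi_I$ project onto the frequencies in an interval $I$. Partition $[0,\infty)^2$ into the following dyadic squares $I\times J$:

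- the unit squares with $I,J$ equal or adjacent;
- for each $j\ge0$, the squares of side $2^j$ with $I,J$ neither equal nor adjacent, but with equal or adjacent parents.

Within each of these families, an interval has at most three partners. The norm of the corresponding block sum is therefore at most three times its largest block norm.

For a square of side $2^j$, put $n=\sup(I\cup J)$. The oscillation of $h$ over the frequencies in $I\cup J$ is at most $C(1+B)2^j/n$. This follows from (2) if $n\ge8\cdot2^j$, and from $|h|\le1$ otherwise. Subtracting a constant from $T$ gives

$$\|\Pi_I[T,X]\Pi_J\|\le C(1+B)\frac{2^j}{n}\|\Pi_IX\Pi_J\|. \tag{5}$$

For the first family, use $\|X\Pi_J\|\le n\|X\|_{C^0}$.

For the other families, consider $[\mathcal L,[\mathcal L,X]]$. In coordinates it is a sum of terms $(\partial^\alpha X)\partial^\beta$, times fixed smooth coefficients, with $|\beta|\le3$ and $|\alpha|+|\beta|\le5$. Integrate by parts until at most two derivatives fall on $X$. At most three derivatives then fall on the two test functions together, so

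$$\|\Pi_I[\mathcal L,[\mathcal L,X]]\Pi_J\|\le Cn^3\|X\|_{C^2}.$$

If self-adjoint matrices satisfy $P\le x$ and $Q\ge x+\gamma$, then

$$Y=\int_0^\infty e^{tP}(YQ-PY)e^{-tQ}\,dt,$$

so $\|Y\|\le\|PY-YQ\|/\gamma$. The eigenvalue ranges of $I$ and $J$ are separated by $\gamma\ge cn2^j$. Applying this inequality twice gives $\|\Pi_IX\Pi_J\|\le Cn4^{-j}\|X\|_{C^2}$. The bounds (5) are now summable in $j$, and Lemma 1 finishes the proof.

*Remark 1.* By the Leibniz rule, $h(\lambda)/(1+t\lambda)$ has stability constant at most $CS_m(h)$, and it tends to $h$ pointwise as $t\to0$. In the weighted norm of (4), it is a limit of finitely supported responses $h_0$. Each $e^\lambda h_0(\lambda)$ is a continuous function of $e^{-\lambda}$ on the compact set $\{0\}\cup e^{-\Sigma}$. For any $\delta>0$, Weierstrass' theorem gives a polynomial $p$ with

$$|h_0(\lambda)-e^{-\lambda}p(e^{-\lambda})|\le\delta e^{-\lambda}\quad\text{on }\Sigma.$$

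Now apply (4). ∎

### C. Lemmas on the Universal Cover

Rescale the metric so that the curvature is at most $-1$, and assume $S_m(h)\le1$. Let $\mathcal N$ be the universal cover and $\Gamma$ its deck group. Fix $o\in\mathcal N$ and put $B_R=B(o,R)$. For $E\subset\mathcal N$, let $E^+$ be its 1-neighborhood and let $\|\cdot\|_E$ be the norm of $L^2(E)$.

**Lemma 2 (Lifted filter).** There is a self-adjoint operator $A$ on $L^2(\mathcal N)$ with $\|A\|\le1$ that commutes with $\Gamma$. The restriction of $Au$ to $E$ depends only on $u|_{E^+}$, so $A$ also acts on $L^2_{\rm loc}$. It has the following properties.

(a) $\|[A,\Delta]\|\le C$ and $\|[A,X]\|\le C\|X\|_{C^m}$.

(b) For smooth $F,u$ and complex $k\ne0$,

$$\|[A,F]u\|_E\le C|k|^{-2}\|F\|_{C^m(E^+)}\big(\|\nabla u\|_{E^+}+\|(\Delta+k^2)u\|_{E^+}\big).$$

(c) If $\phi$ is the lift of a unit eigenfunction with eigenvalue $\omega^2>0$, then $\|(A-h(\omega^2))\phi\|_{B_R}\le C_R/\omega$.

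*Proof.* We use the standard lifting by a partition of unity. Choose finitely many smooth real functions on $\mathcal M$, supported in small balls, whose squares sum to one. Lift them to functions $\chi_\alpha$ supported in balls $O_\alpha\subset\mathcal N$, so that $\sum\chi_\alpha^2=1$. Take the balls so small that the union $O_\alpha^*$ of those meeting $O_\alpha$ has diameter less than $1/2$ and projects injectively. Identifying $O_\alpha^*$ with its projection, define

$$A=\sum_\alpha\chi_\alpha T\chi_\alpha.$$

The assertions preceding (a) are immediate. The sets $O_\alpha^*$ have bounded overlap, so uniformly bounded operators localized in them have a bounded sum. This and Lemma 1 give the bound on $[A,X]$.

Put $Y_\alpha=\nabla\chi_\alpha$, and write $\equiv$ for equality up to such localized bounded errors. Since $T$ commutes with $\Delta$,

$$[\Delta,\chi_\alpha T\chi_\alpha]\equiv2Y_\alpha T\chi_\alpha+2\chi_\alpha TY_\alpha.$$

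Commuting $T$ with the vector fields $\chi_\beta Y_\alpha$ gives

$$Y_\alpha T\chi_\alpha=\sum_\beta\chi_\beta(\chi_\beta Y_\alpha)T\chi_\alpha\equiv\sum_\beta\chi_\beta T\chi_\beta\,\chi_\alpha Y_\alpha=A\chi_\alpha Y_\alpha.$$

Similarly, $\chi_\alpha TY_\alpha\equiv\chi_\alpha Y_\alpha A$. Since $\sum_\alpha\chi_\alpha Y_\alpha=0$, this proves (a).

For (b), write $[A,F]=\sum\chi_\alpha[T,F_\alpha]\chi_\alpha$, where $F_\alpha$ is $F$ cut off near $\operatorname{supp}\chi_\alpha$. Apply the $H^{-1}$ bound of Lemma 1 together with

$$k^2\chi_\alpha u=\chi_\alpha(\Delta+k^2)u-\operatorname{div}(\chi_\alpha\nabla u)+\nabla\chi_\alpha\cdot\nabla u.$$

For (c), write $(A-h(\omega^2))\phi=\sum\chi_\alpha[T,\chi_\alpha]\phi$, with each commutator computed on $\mathcal M$, and use $\|\phi\|_{H^{-1}(\mathcal M)}\le1/\omega$. ∎

Recall that a Busemann function is a limit $b=\lim\,(\operatorname{dist}(\cdot,y)-\operatorname{dist}(o,y))$, as $y$ tends to infinity along a geodesic ray.

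**Lemma 3 (Phases and amplitudes).** Let $b$ be a Busemann function and put $Z=\nabla b$. There is a smooth function $\vartheta$ with $\vartheta(o)=0$ such that

$$|Z|=1,\qquad\nabla^2b\ge g-db^2,\qquad Z\vartheta=\Delta b,\qquad|\nabla^jb|+|\nabla^j\vartheta|\le C_j\quad(j\ge1). \tag{6}$$

Distance functions $r$ also satisfy $|\nabla^jr|\le C_j$ on $\{r\ge1\}$.

*Proof.* First take $r=\operatorname{dist}(\cdot,y)$ and $Z=\nabla r$. Solve $Z\vartheta=\Delta r$ with $\vartheta=0$ on $\{r=1\}$. On that sphere, all derivatives of $r$ and $\vartheta$ are bounded uniformly in $y$, because $\mathcal M$ is compact. On $\{r\ge1\}$, Hessian comparison gives

$$g-dr^2\le\nabla^2r\le C(g-dr^2).$$

Let $Q=\nabla^jr$ with $j\ge3$, and suppose that the derivatives of orders $1,\dots,j-1$ are bounded. Differentiating $|\nabla r|^2=1$ a total of $j-1$ times bounds every component of $Q$ with an entry $Z$. Differentiating it $j$ times shows that the restriction $Q^\perp$ of $Q$ to $Z^\perp$ satisfies

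$$(\nabla_ZQ^\perp)(Y_1,\dots,Y_j)=-\sum_iQ^\perp(Y_1,\dots,\nabla_{Y_i}Z,\dots,Y_j)+O(1)$$

for unit vectors $Y_i$. In both computations, reordering derivatives produces only bounded curvature terms. Thus $Z|Q^\perp|\le C_j-j|Q^\perp|$, and $Q$ is bounded.

The same induction, applied to $Z\vartheta=\Delta r$, bounds $\nabla^j\vartheta$ for all $j\ge1$. Subtract the values at $o$, let $y$ tend to infinity, and apply the Arzelà–Ascoli theorem. ∎

A pair $(b,\vartheta)$ as in Lemma 3 defines the *plane waves*

$$\Psi_k=e^{ikb-\vartheta/2},\qquad k\in\mathbb C,$$

which generalize Helgason's waves on hyperbolic space. Translation by $\Gamma$ preserves this class up to constant factors. Put

$$d\mu=e^{-\vartheta}d\mathrm{vol},\qquad\Delta_\mu=\Delta-\nabla\vartheta\cdot\nabla,\qquad V=\tfrac14|\nabla\vartheta|^2-\tfrac12\Delta\vartheta,\qquad H=-\Delta+V.$$

The potential $V$ is real and bounded, so $\|[A,H]\|\le C$. Direct differentiation gives

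$$(H-k^2)(\Psi_ka)=-\Psi_k(\Delta_\mu a+2ikZa). \tag{7}$$

Let $G_t$ be the flow of $Z$. It preserves $\mu$, since $\operatorname{div}(e^{-\vartheta}Z)=0$. For $t\ge0$, the differential of $G_{-t}$ preserves $Z$ and $Z^\perp$, and by (6) it has norm at most $e^{-t}$ on $Z^\perp$. In particular, $G_{-t}$ is 1-Lipschitz.

**Lemma 4 (From eigenfunctions to plane waves).** Fix $R>\operatorname{diam}\mathcal M$. For every sufficiently large eigenvalue $\omega^2$, there is a pair $(b,\vartheta)$ such that, for all real $\omega'\ge1$,

$$\|(A-h(\omega^2))\Psi_{\omega'}\|_{B_R}\le C_R\left(\frac{\log\omega}{\omega}+\Big|\log\frac{\omega'}{\omega}\Big|\right).$$

The threshold on $\omega$ does not depend on $h$.

*Proof.* Constants may depend on $R$. Put

$$A_0=A-h(\omega^2),\qquad\eta=\frac{\log\omega}{\omega},\qquad\ell=4\log\omega,\qquad\varepsilon=\frac\delta\ell,$$

where the small constant $\delta>0$ is fixed in Step 2.

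*Step 1: a radiated wave.* Let $\phi$ be as in Lemma 2(c). Fix $\zeta\in C_c^\infty(\mathcal N)$ equal to one on $B_R$, and let $s=\omega\zeta\phi$. Then

$$c\omega\le\|s\|\le C\omega,\qquad\|(\Delta+\omega^2)s\|\le C\omega\|s\|,\qquad\|A_0s\|\le C.$$

The last bound follows from Lemma 2(b) and (c).

By Chebyshev's inequality, at least half of the spectral measure of $s$ for $\sqrt{-\Delta}$ lies in an interval $|t-\omega|\le C_1$. For such $t$ and for $|\nu-t|\le\varepsilon$, we have $|t^2-(\nu+i\varepsilon)^2|\le C\omega\varepsilon$. Averaging over $|\nu-\omega|\le C_1+1$, we find $\nu$ in this range such that

$$k=\nu+i\varepsilon,\qquad u=(-\Delta-k^2)^{-1}s,\qquad\|u\|^2\ge c/\varepsilon. \tag{8}$$

*Step 2: a fixed fraction of the wave is far away.* Let $r=\operatorname{dist}(o,\cdot)$ and $\kappa=r^2/2$. Then $\nabla^2\kappa\ge g$ and $|\Delta\kappa|+|\Delta^2\kappa|\le C(1+r)$. For $w\in C_c^\infty(B_{3\ell})$ and $f=-(\Delta+\nu^2)w$, integration by parts gives

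$$\operatorname{Re}\langle f,2\nabla\kappa\cdot\nabla w+(\Delta\kappa)w\rangle=2\int\nabla^2\kappa(\nabla w,\nabla\bar w)-\frac12\int(\Delta^2\kappa)|w|^2.$$

Hence $\|\nabla w\|^2\le C\|(1+r)f\|^2+C\ell\|w\|^2$. Also, $\nu^2\|w\|^2\le\|\nabla w\|^2+\|f\|\|w\|$. For large $\omega$ these imply

$$\omega\|w\|\le C\|(1+r)f\|.$$

Take $w=\chi u$, where $\chi\in C_c^\infty(B_{3\ell})$ equals one on $B_{2\ell}$ and $|\nabla\chi|+|\Delta\chi|\le C/\ell$. Then

$$f=s+(k^2-\nu^2)w-2\nabla\chi\cdot\nabla u-(\Delta\chi)u.$$

The interior energy estimate for $(\Delta+k^2)u=0$ gives $\|\nabla u\|_{\{r\ge2\ell\}}\le C\omega\|u\|_{\{r\ge2\ell-1\}}$. Therefore

$$\|u\|_{B_{2\ell}}\le C+C\delta\|u\|+C\|u\|_{\{r\ge2\ell-1\}},$$

with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le1/4$. By (8), $\|u\|\to\infty$ as $\omega\to\infty$. Hence $\|u\|_{\{r\ge2\ell-1\}}\ge c\|u\|$ for large $\omega$.

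Take two Busemann functions $b_\pm$ with opposite gradients at $o$. By (6), $\nabla^2e^{b_\pm}\ge e^{b_\pm}g$. Integration along geodesics from $o$ gives $e^{b_+}+e^{b_-}\ge2\cosh r$, so $\max(b_+,b_-)\ge r-1$. One of the two, which we call $b$, therefore satisfies

$$\|u\|_{\{b\ge2\ell-2\}}\ge c\|u\|.$$

Choose $\vartheta$ for this $b$ and let $u_1=(H-k^2)^{-1}s$. This resolvent has norm at most $1/(2\nu\varepsilon)\le C\eta$. We have

$$u_1-u=-(H-k^2)^{-1}Vu,\qquad A_0u_1=(H-k^2)^{-1}\big(A_0s+[H,A]u_1\big).$$

For large $\omega$ it follows that

$$\|u_1\|\ge1,\qquad\|u_1\|_{\{b\ge2\ell-2\}}\ge c\|u_1\|,\qquad\|A_0u_1\|\le C\eta\|u_1\|. \tag{9}$$

*Step 3: the distant wave is locally plane.* Write $u_1=\Psi_ka$. By (7), $\Delta_\mu a+2ikZa=-s/\Psi_k$. Define the following functions of $b$:

$$q=\min(1,e^{b-\ell}),\qquad\varphi=e^{-2\varepsilon b}q.$$

Multiply the equation by $-\varphi Z\bar a$, integrate against $\mu$, and take real parts. Since the flow of $Z$ preserves $\mu$, we obtain

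$$\int\Big[(\varphi'+2\varepsilon\varphi)|Za|^2-\tfrac12\varphi'|\nabla a|^2+\varphi\,\nabla^2b(\nabla a,\nabla\bar a)\Big]d\mu=\operatorname{Re}\int\varphi\,\frac{s}{\Psi_k}\,Z\bar a\,d\mu.$$

To justify the integration by parts, note that $\varphi\,d\mu=q|\Psi_k|^2d\mathrm{vol}$ with $q$ bounded and Lipschitz. With $s=(H-k^2)u_1$, both sides are thus continuous in $u_1\in H^2(\mathcal N)$, and $C_c^\infty$ is dense in that space.

We have $-2\varepsilon\varphi\le\varphi'\le\varphi$. By (6), the integrand on the left is at least

$$\big(\tfrac12\varphi'+2\varepsilon\varphi\big)|Za|^2+\big(\varphi-\tfrac12\varphi'\big)\big(|\nabla a|^2-|Za|^2\big)\ge\varepsilon\varphi|\nabla a|^2.$$

On the support of $s$ we have $q\le C\omega^{-4}$. The Cauchy–Schwarz inequality now gives

$$\|\Psi_k\nabla a\|_{\{b\ge\ell\}}^2\le\int\varphi|\nabla a|^2d\mu\le\varepsilon^{-2}\int q|s|^2d\mathrm{vol}\le C\eta^2. \tag{10}$$

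*Step 4: choice of a ball.* The balls $\gamma B_R$, $\gamma\in\Gamma$, cover $\mathcal N$, and the balls $\gamma B_{R+1}$ have bounded overlap. Consider those $\gamma$ for which $\gamma B_R$ meets $\{b\ge2\ell-2\}$. For large $\omega$, they satisfy $\gamma B_{R+1}\subset\{b\ge\ell\}$. Summing squared norms over these $\gamma$ and using (9) and (10), we find one with $\|u_1\|_{\gamma B_R}>0$ and

$$\|A_0u_1\|_{\gamma B_R}+\|\Psi_k\nabla a\|_{\gamma B_{R+1}}\le C\eta\|u_1\|_{\gamma B_R}.$$

Translate this ball to $B_R$, renormalize $b$ and $\vartheta$ to vanish at $o$, and scale so that $\|u_1\|_{B_R}=1$. Then $c\le|\Psi_k|\le C$ on $B_{R+1}$. Poincaré's inequality gives a constant $a_0$ with $\|u_1-a_0\Psi_k\|_{B_{R+1}}\le C\eta$. Thus $|a_0|\ge c$, and

$$\|A_0\Psi_k\|_{B_R}\le C\eta.$$

*Step 5: change of frequency.* For $\operatorname{Re}z\ge1$ and $|\operatorname{Im}z|\le1$, Lemma 2(b) gives

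$$\big\|\partial_z(e^{-izb}A_0\Psi_z)\big\|_{B_R}=\big\|e^{-izb}[A,b]\Psi_z\big\|_{B_R}\le C/|z|.$$

Integrate from $k$ to $\nu$, and then along the real axis to $\omega'$. ∎

**Lemma 5 (Comparison of plane waves).** There is $R>\operatorname{diam}\mathcal M$, depending only on $\mathcal M$, with the following property. For any two plane waves $\Psi,\Psi'$ with the same real frequency $\omega\ge2$, and any $y,y'\in[-1,1]$,

$$|y-y'|\le C\left(\|(A-y)\Psi\|_{B_R}+\|(A-y')\Psi'\|_{B_R}+\frac{\log\omega}{\omega}\right).$$

*Proof. Step 1: transport.* We claim that, for $R>1$ and $t\ge0$,

$$\|(A-y)\Psi\|_{G_t(B_{R-1})}\le\|(A-y)\Psi\|_{B_R}+C_R\,t/\omega. \tag{11}$$

Write $(A-y)\Psi=\Psi a$ and $f=\Delta_\mu a+2i\omega Za$. By (7), $\Psi f=[A,H]\Psi$. For a vector field $X$, the operator $P_X=X-i\omega(Xb)+\frac12(X\vartheta)$ annihilates $\Psi$, so $\Psi Xa=[P_X,A]\Psi$.

Let $X$ run over the lifts of finitely many fields spanning the tangent spaces of $\mathcal M$. Lemma 2(a) and (b) give, for bounded open $E$,

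$$\|f\|_{L^2(E,\mu)}+\|\nabla a\|_{L^2(E,\mu)}\le C\|\Psi\|_{E^+}=C\mu(E^+)^{1/2}.$$

For $E=G_t(B_R)$ we have $E^+\subset G_t(B_{R+1})$, because $G_{-t}$ is 1-Lipschitz. The right side is then at most $C_R$.

Choose $\psi\in C_c^\infty(B_R)$ with $0\le\psi\le1$ and $\psi=1$ on $B_{R-1}$. Put $\psi_t=\psi\circ G_{-t}$, so that $|\nabla\psi_t|\le C$. Then

$$\frac d{dt}\int\psi_t^2|a|^2d\mu=2\operatorname{Re}\int\psi_t^2\bar aZa\,d\mu=\frac1\omega\operatorname{Im}\int\big(\psi_t^2\bar af+2\psi_t\bar a\,\nabla\psi_t\cdot\nabla a\big)d\mu.$$

The last expression is at most $C_R\omega^{-1}\|\psi_ta\|_{L^2(\mu)}$. Integrating this differential inequality proves (11).

*Step 2: a region where the waves are parallel.* Primes denote the objects attached to $\Psi'$. Since $\Delta(b+b')\ge2$, the divergence theorem gives a point $x_0\in\partial B_1$ with $|Z+Z'|\ge2c$. By (6), $|Z+Z'|\ge c$ on a ball $B(x_0,2c_0)$ with a fixed $c_0\in(0,1)$.

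Along a flow line of $Z$, the function $p=Z\cdot Z'$ satisfies $\dot p=\nabla^2b'(Z,Z)\ge1-p^2$. On $B(x_0,2c_0)$ it is bounded away from $-1$. Hence

$$|Z-Z'|(G_tx)\le Ce^{-t}\qquad\text{for }x\in B(x_0,2c_0),\ t\ge0. \tag{12}$$

Let $\Omega=B(x_0,c_0)$ and $E_t=G_t(\Omega)$. For $x\in\Omega$, the curve $G'_{-t}G_tx$ has velocity $dG'_{-t}(Z-Z')$. By (12), its total length is bounded. We can therefore fix $R>\operatorname{diam}\mathcal M$ such that

$$E_t\subset G_t(B_{R-1})\cap G'_t(B_{R-1})\qquad\text{for all }t\ge0. \tag{13}$$

For $t\ge2$, take a point within distance 2 of $G_tx$, where $x\in\Omega$. Project the connecting geodesic along the flow lines of $Z$ onto $\{b=b(x)\}$. This shows that the point equals $G_{t'}x'$, with $|t'-t|\le2$ and $\operatorname{dist}(x,x')\le2e^{2-t}$.

Consequently, for $t$ at least a fixed $t_0$, (12) gives $|\nabla(b-b')|\le Ce^{-t}$ on the 2-neighborhood of $E_t$. Interpolating on unit balls with the bounds (6) yields

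$$|\nabla^j(b-b')|\le C_je^{-t/2}\quad\text{on }E_t^+,\qquad j\ge1. \tag{14}$$

It follows that

$$Z(\vartheta-\vartheta')=\Delta(b-b')-(Z-Z')\vartheta'=O(e^{-t/2})\quad\text{on }E_t.$$

Integrating from $\Omega$ and using (6), we get $|\vartheta-\vartheta'|\le C$ on $E_t^+$.

*Step 3: comparison.* Take $t=t_0+2\log\omega$, $E=E_t$ and $F=\Psi'/\Psi$. By (14) and the bound on $\vartheta-\vartheta'$, we have $\|F\|_{C^m(E^+)}\le C$ and $|F|\ge c$ on $E$. Since $\mu$ is invariant,

$$\|\Psi'\|_E\ge c\mu(\Omega)^{1/2}\ge c,\qquad\|\Psi\|_{E^+}\le C.$$

Lemma 2(b) then gives $\|[A,F]\Psi\|_E\le C/\omega$. Finally, take norms on $E$ in the identity

$$(y'-y)\Psi'=F(A-y)\Psi-(A-y')\Psi'+[A,F]\Psi,$$

and apply (11) to both waves, using (13). ∎

### D. Proof of Theorem 1

By homogeneity, assume $S_m(h)\le1$. If $\lambda'>2\lambda$, or if $\lambda$ is below a fixed threshold, then the bracket in (3) is bounded below. In these cases (3) follows from $|h|\le1$.

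Otherwise, put $\omega=\sqrt\lambda$ and take $R$ from Lemma 5. Apply Lemma 4 to each of $\lambda$ and $\lambda'$, evaluating both resulting waves at frequency $\omega$. This gives plane waves $\Psi,\Psi'$ with

$$\|(A-h(\lambda))\Psi\|_{B_R}+\|(A-h(\lambda'))\Psi'\|_{B_R}\le C\left(\frac{\log\omega}{\omega}+\log\frac{\lambda'}{\lambda}\right).$$

Since $\log(\lambda'/\lambda)\le3\varrho(\lambda,\lambda')$, Lemma 5 proves (3). ∎

### E. Proof of Theorem 2

Let $\operatorname{Op}$ denote semiclassical quantization with parameter $\hbar\to0$. Besides the composition calculus, we use the following facts [8, Chs. 5, 8, 13–15].

- For $\psi\in C_c^\infty$, the operator $\psi(\hbar^2\mathcal L)$ is pseudodifferential with principal symbol $\psi(|\xi|^2)$.
- For $a\in C_c^\infty(T^*\mathcal M)$, we have $\|\operatorname{Op}(a)\|\to\sup|a|$.
- (Egorov) For fixed $t$, conjugating $\operatorname{Op}(a)$ by $e^{it\hbar\mathcal L/2}$ composes $a$ with the geodesic flow, up to $O(\hbar)$ in norm.
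- (Beals) Suppose that, for every $j\ge0$, all $j$-fold commutators of an operator on $L^2(\mathbb R^d)$ with the $x_i$ and $\hbar\partial_i$ are $O(\hbar^j)$. Then its Weyl symbol is bounded in $C_b^\infty$.
- If $\phi$ are unit eigenfunctions with $\hbar^2\lambda\to1$, then $\limsup\|(\operatorname{Op}(a)-a_0)\phi\|\le\sup_{S^*\mathcal M}|a-a_0|$ for every constant $a_0$.

Suppose that $\lambda_n\to\infty$, $\lambda_n'/\lambda_n\to1$, $S_m(h_n)\le1$ and $|h_n(\lambda_n)-h_n(\lambda_n')|\ge c$. Put

$$\hbar=\lambda_n^{-1/2},\qquad Q_n=h_n(\mathcal L)\psi(\hbar^2\mathcal L),$$

where $\psi\in C_c^\infty(0,\infty)$ equals one near 1. By Lemma 1, $[Q_n,f]$ and $[Q_n,\hbar X]$ are $O(\hbar)$ for fixed smooth $f$ and $X$.

Take a partition $\sum\chi_i^2=1$ subordinate to charts. Then $Q_n=\sum\chi_iQ_n\chi_i+O(\hbar)$. Regard each term $Q=\chi_iQ_n\chi_i$ as an operator on $\mathbb R^d$. Its commutators with the coordinates and with $\hbar\partial_1,\dots,\hbar\partial_d$ are $O(\hbar)$. The unitary phase-space translations $W_z$, $z\in\mathbb R^{2d}$, therefore satisfy

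$$\|W_zQW_z^*-Q\|\le C|z|.$$

Average $W_zQW_z^*$ against a smooth probability density supported in $|z|\le\delta$. The result $Q^\delta$ is within $C\delta$ of $Q$. Derivatives of $W_zQ^\delta W_z^*$ in $z$ fall on the density, so they are bounded uniformly in $n$. This is the hypothesis of Beals' theorem.

Cut $Q^\delta$ off to its chart, sum over $i$, and multiply on both sides by $\tilde\psi(\hbar^2\mathcal L)$, where $\tilde\psi\in C_c^\infty$ and $\tilde\psi\psi=\psi$. For each $\delta$ we obtain symbols $a_{n,\delta}$, bounded in $C_c^\infty(T^*\mathcal M)$, with $\|Q_n-\operatorname{Op}(a_{n,\delta})\|\le C\delta+o(1)$. Along a diagonal subsequence they converge to symbols $a_\delta$, for $\delta=1,\frac12,\frac13,\dots$, and

$$\limsup_n\|Q_n-\operatorname{Op}(a_\delta)\|\le C\delta.$$

Hence $\sup|a_\delta-a_{\delta'}|\le C(\delta+\delta')$, and the $a_\delta$ converge uniformly to a continuous function $a$. Since $Q_n$ commutes with $\mathcal L$, Egorov's theorem shows that $a$ is invariant under the geodesic flow. By hypothesis, $a$ equals a constant $a_0$ on $S^*\mathcal M$. The last fact in the list now implies that both $h_n(\lambda_n)$ and $h_n(\lambda_n')$ tend to $a_0$. This is a contradiction. ∎

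### F. Proofs of Proposition 2 and Theorem 3

*The round sphere.* Let $f=x_1+ix_2$. Then $f^l$ is an eigenfunction with eigenvalue $\lambda_l=l(l+d-1)$, and

$$[T,f]f^l=\big(h(\lambda_{l+1})-h(\lambda_l)\big)f^{l+1}.$$

By the Cauchy–Schwarz inequality, the ratios $\|f^{l+1}\|/\|f^l\|$ are nondecreasing, so they are bounded below. The $L^2\to H^1$ bound of Lemma 1 gives

$$|h(\lambda_{l+1})-h(\lambda_l)|\le\frac{CS_m(h)}{l+1}.$$

Summing, and using $|h|\le S_m(h)$ for distant pairs, yields $D_m\le C\varrho$. The remaining assertions follow from Proposition 1. ∎

*Stability of the examples.* The filters constructed below are classical pseudodifferential operators of order zero. Calderón's commutator theorem [13, §3.6] states that $\|[P,f]\|\le C_P\|f\|_{C^1}$ for every such operator $P$ of order one. Write $X=\sum f_jX_j$, with fixed smooth fields $X_j$ and $\|f_j\|_{C^1}\le C\|X\|_{C^1}$. Then

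$$[T,f_jX_j]=[TX_j,f_j]-T\circ(X_jf_j)+f_j[T,X_j].$$

Each term is bounded by $C\|X\|_{C^1}$, so $S_1(h)<\infty$ by Lemma 1. In what follows, $\mathcal L^{-1}$ is zero on constants and $h(0)=0$.

*Products.* The eigenvalues are $\alpha+a^{-2}\beta$, where $\alpha$ and $\beta$ are eigenvalues of the factors. Two distinct pairs $(\alpha,\beta)$ give the same sum for at most one $a$. Outside a countable set of $a$, the formula

$$h(\alpha+a^{-2}\beta)=\frac{\alpha}{\alpha+a^{-2}\beta}$$

therefore defines a response. Its filter is $\mathcal L_1\mathcal L^{-1}$, where $\mathcal L_1$ is the LB operator of the first factor. The response equals 0 when $\alpha=0$, and equals 1 when $\beta=0<\alpha$.

On a closed manifold of dimension $n$, the number of frequencies below $\omega$ is $c\,\omega^n+O(\omega^{n-1})$ [14]. The frequencies of each factor thus have bounded gaps, which proves the claim about intervals.

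For two unit circles, $h(p^2)=1$ and $h(q^2/a^2)=0$ for all positive integers $p,q$. Badly approximable numbers have measure zero. For almost every $a$, there are therefore pairs $(p,q)$ with $q|p-q/a|\to0$. Along these pairs, $|p^2-q^2/a^2|\to0$.

*Spheroids.* We separate analytic eigenvalue branches, a standard method used for example in [17]. The first variation below is also computed in [16].

Pulled back to the unit sphere, the metric is $g_a=g+(a^2-1)dz^2$. Its LB operator commutes with the rotation field $\partial_\theta$. After conjugation by the square root of the volume density, these operators form a self-adjoint analytic family with fixed domain and compact resolvent. By [15, Thm. VII.3.9], the spectrum in the sector $\partial_\theta=in$ consists of functions $\lambda_{l,n}(a)$, $l\ge|n|$, that are analytic on $a>0$. At $a=1$ they equal $l(l+1)$, with the normalized spherical harmonics $Y_l^n$ as eigenfunctions.

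At $a=1$ we have

$$\partial_ag_a=2dz^2=2z^2g+\nabla^2(z^2).$$

The Hessian is a Lie derivative of $g$ along a rotation-invariant field, so it does not affect the eigenvalues to first order. The conformal term gives

$$\lambda_{l,n}'(1)=-2l(l+1)\int z^2|Y_l^n|^2=-2l(l+1)\,\frac{2l^2+2l-1-2n^2}{(2l-1)(2l+3)}.$$

Branches with different $n^2$ thus differ at $a=1$, either in value or in derivative. By analyticity, they meet at only countably many $a$. For every other $a$, an eigenvalue determines $n^2$. Then

$$h(\lambda_{l,n})=\frac{n^2}{\lambda_{l,n}}$$

is well defined, and its filter is $-\partial_\theta^2\mathcal L^{-1}$. Since $|\partial_\theta|\le1$, we have $0\le h\le1$.

It remains to locate the frequencies. Let $s$ be the signed distance from the equator, and let $\chi\ne0$ be a bump function supported near $s=0$. The rotation-invariant function $u=\chi(s)e^{i\omega s}$ satisfies $\|(\mathcal L-\omega^2)u\|\le C\omega\|u\|$ for $\omega\ge1$. So there is a frequency within $C$ of $\omega$ with $n=0$, and there $h=0$.

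For $n\ge1$, the function $\chi(\sqrt n\,s)e^{in\theta}$ has Rayleigh quotient at most $n^2+Cn$, because $|\partial_\theta|=1-O(s^2)$. The lowest eigenvalue of sector $n$ therefore lies in $[n^2,n^2+Cn]$. Its frequency is $n+O(1)$, and its response tends to 1 as $n\to\infty$. Both kinds of frequency thus occur with bounded gaps. ∎
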